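\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Op}{O_{\prec}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hb}{\mathsf H}
\newcommand{\Acc}{\mathrm{Accuracy}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Learning to Recall by Chance: The Exact Law of Emergence\\ in a Transformer with Non-Orthogonal Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers acquire retrieval skills abruptly and at unpredictable times, and some training runs end without acquiring them. We derive this behavior, with its exact probability law, in the factual recall model of Vural, Bietti, Soltanolkotabi and Wu: one softmax attention layer, $V$ facts, random embeddings of dimension $d$, and contexts of length $L$. We follow a diverging number of normalized stochastic gradient steps on both the attention and value weights. In long contexts, the overlaps between embeddings make the attention score of the informative token perform a Brownian motion, and recall appears when an exponential functional of this motion reaches a fixed level. The final accuracy converges to a Bernoulli variable. For keys of unit norm, its mean is $1-\exp(-C_\beta Bd^{3/2}/(\gamma VL))$, where $B$ is the batch size, $\gamma$ the step size, and $C_\beta$ an explicit function of the weight decay. We also prove a lower bound for adaptive step-size schedules under which attention stays diffuse. Below the sample size $VL/d^{3/2}$, the best success probability decays as a power of the sample size. We find the exponent and show that independent runs on the same data replace samples at that rate.
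\end{abstract}

\section{Introduction}

To recall a fact, a transformer has to find the relevant token in its context and then look up what it has stored about that token \cite{BCB23,NLB25}. Each of these operations is hard to learn before the other works, and language models pass through a long plateau while the retrieval circuit forms \cite{ZBC25}. Experiments show that the end of such plateaus is random. At a fixed scale, performance is bimodal across seeds, and it is the probability of success that changes smoothly with scale \cite{ZQA25}. The jump coincides with the learning of a sparse attention pattern. It comes later in longer contexts and is easier with more heads \cite{BCQ26}.

Vural, Bietti, Soltanolkotabi and Wu \cite{VBSW26} introduced a model in which retrieval and storage are learned from finite data with random, non-orthogonal embeddings. They showed that three gradient steps succeed under a condition that is multiplicative in the sample size, dimension, vocabulary size and context length. They left open what happens in longer training, and asked for stronger lower bounds for gradient-based methods. Together with the experiments above, this raises the following question.

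\begin{center}
\textit{Is the trade-off between data, dimension and context length a threshold at all?\\ If it is not, with what probability does a transformer learn to recall?}
\end{center}

\subsection{Our Contributions}

We repeat the value step and the attention step of \cite{VBSW26} for a diverging number of rounds, using normalized gradients on fresh label-balanced batches. The number of parameters $d^2$ may be as small as $V^{1+c}$, for any small $c>0$.
\begin{itemize}[leftmargin=*]
\item \textbf{An exact law of emergence} (Theorem~\ref{thm:law}). Until a random time, no value matrix can give nontrivial accuracy. Within one further round, the head locks onto the informative token, and one value step then gives accuracy $1$. We determine the limiting law of this time, with constants, and give the probability of success in closed form.
\item \textbf{Matching bounds for multi-step training} (Theorem~\ref{thm:samples}). Let $N_\star=2VL/d^{3/2}$. Any $N\gg N_\star$ samples suffice, while polynomially fewer fail for every schedule in our class. Just below $N_\star$, the optimal success probability is $(N/N_\star)^{\mu+o(1)}$ whenever an explicit exponent $\mu$ is positive. For keys of unit norm, $\mu=1$.
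\item \textbf{A scalar description of the trajectory} (Theorem~\ref{thm:red}). Both results follow from a stochastic recursion for a single real number, valid for adaptive schedules. Its noise consists of the overlaps between the trigger and the other tokens, a term that vanishes for orthogonal embeddings.
\end{itemize}

\subsection{Related Work}

\paragraph{Learning dynamics of attention.}
The closest work is \cite{VBSW26}, which builds on the associative memory view of \cite{BCB23,NLB25} and the three-step analysis of \cite{ORST23}. Exact asymptotics after two attention steps appear in \cite{BCL25}. High-dimensional SGD for other attention models is studied in \cite{ALS25,SDZ26,XSZK26}. Plateau lengths in a toy model of sparse attention are derived in \cite{ZDLC25}, and a Bayesian first-order transition for copy heads in \cite{LFL26}. To our knowledge, no earlier work gives a nondegenerate limit law for whether and when a transformer learns to recall.

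\paragraph{Random outcomes of training.}
The empirical picture of random emergence is due to \cite{ZQA25,BCQ26}, and \cite{BCQ26} also proposes that heads act as independent searches. Diffusion limits for summary statistics of SGD were developed in \cite{BGJ22}. Our closed form uses Dufresne's identity for the integral of geometric Brownian motion \cite{Duf90,Yor92}. For keys of unit norm it has the form of Kimura's fixation probability for a rare beneficial allele \cite{Kim62}.

\section{Problem Setting}

\textbf{Notation.} We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. All limits are as $V\to\infty$.

\smallskip\noindent\textbf{Problem setup.} An example consists of an informative token $x\in[V]$ and $L$ distractors $x_1,\dots,x_L$, all independent and uniform. Its label is $\pi(x)$ for an unknown permutation $\pi$. The model has no positional encoding and its unembeddings are exchangeable, so we ignore the order of the tokens and take $\pi$ to be the identity.

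\smallskip\noindent\textbf{Transformer architecture.} The embeddings $z_x$, unembeddings $\tilde u_x$ and trigger $\zeta$ are independent $\mathcal N(0,I_d/d)$ vectors and are not trained. Each token has its embedding as its value. A distractor also has its embedding as its key, while the informative token has key
\[
\theta z_x+\nu\zeta,\qquad \theta\in[0,1],\ \nu>0\ \text{ fixed}.
\]
The choice $\theta=\nu=1$ is the \emph{Attention-only} model of \cite{VBSW26}. When $\theta^2+\nu^2=1$, all keys have norm $1+o(1)$, as they would after a normalization layer. These parameters enter our laws through
\[
\mu:=(1-\theta^2)/\nu^2,
\]
which equals $0$ in the first case and $1$ in the second.

The trainable parameters are a query $w\in\R^d$, which stands for $W_{\rm KQ}z_{\rm EOS}$, and a value matrix $W\in\R^{d\times d}$. The attention output $h$ is the average of the $L+1$ values with weights proportional to $e^{\ip{w}{\text{key}}}$. The logit of label $x'$ is $V^{-10}\ip{\tilde u_{x'}}{Wh}$, and the loss is the cross-entropy. The factor $V^{-10}$ plays the role of the small value learning rate in \cite{VBSW26}: it keeps the predictions close to uniform.

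\smallskip\noindent\textbf{Training algorithm.} A batch of size $B$ is \emph{balanced} if each token is informative in exactly $B/V$ of its examples. The distractors remain independent. Let $G$ and $g$ be the negative gradients of the batch loss in $W$ and $w$. Starting from $W_0=0$ and $w_0\sim\mathcal N(0,s_0I_d)$, round $n=0,\dots,T-1$ performs
\begin{equation}\label{eq:alg}
W_{n+1}=\beta_nW_n+\eta_n\frac{G(W_n,w_n)}{\|G(W_n,w_n)\|_F},\qquad
w_{n+1}=w_n+\gamma_n\sqrt d\,\frac{g(W_{n+1},w_n)}{|g(W_{n+1},w_n)|}.
\end{equation}
Each gradient uses a fresh balanced batch, so the sample size is $N=2TB$. Write $\sigma_x=\ip{w}{z_x}$ and $t=\ip w\zeta$ for the token and trigger scores. We call $w$ \emph{locked} if $\nu t\ge2\max_x|\sigma_x|+3\log V$. Training stops once $w_n$ is locked, or after $T$ rounds. As in \cite{VBSW26}, it ends with one large value step, $W\leftarrow W+VG/\|G\|_F$, which may reuse a batch.

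\smallskip\noindent\textbf{Network prediction.} $\Acc$ is the probability, over a fresh example, that the true label has strictly the largest logit. We call $w$ \emph{blind} if $(W,w)$ has accuracy at most $V^{-c/30}$ for \emph{every} matrix $W$, with $c$ as in Assumption~\ref{ass:range}. All other probabilities are over the embeddings, the initialization and the data.

\section{Main Results}

\subsection{Technical Assumptions}

\begin{ass}[Parameter range]\label{ass:range}
For a fixed $c>0$, we have $d^2\ge V^{1+c}$ and $V^cd^{3/2}\le L\le V$.
\end{ass}

The first condition is the capacity requirement of \cite{NLB25}, with an arbitrarily small polynomial margin. The second says that $N_\star=2VL/d^{3/2}$ is polynomially larger than $V$. This is the long-context regime, in which learning to attend costs more than seeing every fact. Set
\[
\delta:=\frac{Bd^{3/2}}{VL},\qquad s_n:=s_0+\sum_{k<n}\gamma_k^2,\qquad\text{so that}\quad N/N_\star=T\delta .
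\]

\begin{ass}[Schedule]\label{ass:sched}
$B$ is a multiple of $V$, and $T,\delta\le V^{o(1)}$. The numbers $\beta_n\in[0,1]$, $\eta_n\in[V^{-o(1)},V^{o(1)}]$ and $\gamma_n\ge0$ may depend on the embeddings and on everything before round $n$. There is a deterministic $S$ with $1\le S=o(\log V)$ and $s_T\le S$.
\end{ass}

The quantity $s_n$ turns out to be the variance of the token scores. The last condition therefore keeps the attention spread over $L^{1-o(1)}$ distractors.

\subsection{The Law of Emergence}

For a standard Brownian motion $\mathsf B$ and $\lambda>0$, let
\[
\mathcal T:=\inf\Big\{r\ge0:\ 2\lambda\int_0^re^{2(\mathsf B_v-\mu v)}\,dv=1\Big\}\in(0,\infty].
\]

\begin{theorem}\label{thm:law}
Let Assumptions~\ref{ass:range} and~\ref{ass:sched} hold with $s_0=0$, $\eta_n=1$, a fixed $\beta_n=\beta\in[0,1)$, and $\gamma_n=\gamma$, where $V^{-o(1)}\le\gamma\le1/\log V$. Suppose that
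\[
\sqrt{\frac{1+\beta}{1-\beta}}\;\frac{Bd^{3/2}}{\gamma VL}\to\lambda\in(0,\infty),\qquad \nu^2\gamma^2T\to\bar r\in(0,\infty].
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each $r<\bar r$, the probability that the head is locked by round $r/(\nu^2\gamma^2)$ tends to $\P(\mathcal T\le r)$.
\item The final accuracy converges in law to a Bernoulli variable with mean $\P(\mathcal T<\bar r)$.
\item If $\bar r=\infty$, this mean is $\Gamma(\mu)^{-1}\int_0^\lambda v^{\mu-1}e^{-v}dv$ when $\mu>0$, and $1$ when $\mu=0$.
\end{enumerate}
\end{theorem}

Two features of this law stand out.
\begin{itemize}[leftmargin=*]
\item \textbf{The emergence time does not concentrate.} Since Wiener measure has full support, $0<\P(\mathcal T\le r)<1$ for every $r\in(0,\infty)$. This includes the model of \cite{VBSW26}, even though the initialization is zero and every batch contains every fact polynomially many times.
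\item \textbf{Longer training need not help.} If $\mu>0$, a positive fraction of the runs still fail when the number of rounds is multiplied by any diverging factor of order $o(\log V)$.
\end{itemize}

\subsection{Sample Complexity and Lower Bound}

By the \emph{basic schedule} for a budget $N$ we mean $T=\lceil\log^2V\rceil$, $\beta_n=\eta_n=1$, $\gamma_n=T^{-1/2}$, and the largest multiple $B$ of $V$ with $2TB\le N$.

\begin{theorem}\label{thm:samples}
Let Assumption~\ref{ass:range} hold, and let $q=N/N_\star\le V^{o(1)}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $q\to\infty$, the basic schedule with $s_0=0$ reaches accuracy $1$ with probability $1-o(1)$.
\item Let $q\to0$, and take any schedule satisfying Assumption~\ref{ass:sched}. The probability that the final accuracy exceeds $V^{-c/30}$ tends to $0$ if $\log(1/q)/\sqrt S\to\infty$. It is at most $q^{\mu-o(1)}$ if $q\ge V^{-o(1)}$.
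\item Let $\mu>0$, $q\to0$ and $q\ge V^{-o(1)}$. The basic schedule with $s_0=\log(1/q)/(2-2\theta^2)$ reaches accuracy $1$ with probability $q^{\mu+o(1)}$. Moreover, there is $H=q^{-\mu-o(1)}$ such that, with probability $1-o(1)$, at least one of $H$ independently initialized runs on the same data reaches accuracy $1$.
\end{enumerate}
\end{theorem}

\section{Implications}

\subsection{Keys of Unit Norm}

\begin{corollary}\label{cor:unit}
Let $\theta^2+\nu^2=1$. In the setting of Theorem~\ref{thm:law} with $\bar r=\infty$,
\[
\P(\Acc=1)=1-\exp\Big(-\sqrt{\frac{1+\beta}{1-\beta}}\;\frac{Bd^{3/2}}{\gamma VL}\Big)+o(1).
\]
In the setting of Theorem~\ref{thm:samples}(c), $H=(N_\star/N)^{1+o(1)}$ runs are necessary and sufficient for one of them to succeed with probability $1-o(1)$.
\end{corollary}

Necessity follows from Theorem~\ref{thm:samples}(b) and a union bound. Thus a multiplicative combination of the parameters determines a \emph{probability}. Each run learns all of the facts or almost none, while the average accuracy increases smoothly with $d$. This is the pattern reported in \cite{ZQA25}. The second statement is a quantitative form, for separately trained heads, of the independent search hypothesis of \cite{BCQ26}.

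\subsection{Comparison with Three Gradient Steps}

Under Assumption~\ref{ass:range}, the sufficient condition of \cite{VBSW26} reads $N\gtrsim VL^{3/2}/d^2+V^{1/2}L^2/d^{3/2}$, while their lower bound is of order $V$. For $L=V$ and $d$ close to $V^{1/2}$, the corresponding exponents of $V$ are $7/4$ and $1$. Parts (a) and (b) of Theorem~\ref{thm:samples} show that the exponent for algorithm \eqref{eq:alg} under Assumption~\ref{ass:sched} is $5/4$, for every $\theta$ and $\nu$. The gain in the upper bound comes from balancing the batches, which cancels the mean of the distractors.

\section{Proof Overview}

Let $t_n=\ip{w_n}\zeta$ and $\eta_{k,n}=\eta_k\beta_{k+1}\cdots\beta_n$, and define
\[
y_n:=\nu t_n-(1-\theta^2)s_n,\qquad \tau:=\inf\{n\le T:\ \nu t_n>(c/10)\log V\},
\]
with $\inf\emptyset=\infty$. Before time $\tau$, the number $e^{2y_n}/L$ is approximately the informative token's average share of the sum of squared attention weights.

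\begin{theorem}\label{thm:red}
Let Assumptions~\ref{ass:range} and~\ref{ass:sched} hold. On an extension of the probability space there are independent standard Gaussians $\chi_{-1},\chi_0,\dots$, with $\chi_n$ independent of everything before round $n$ for $n\ge0$, such that the following holds. The probability of failure is eventually smaller than any prescribed sequence $V^{-o(1)}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $w_n$ is blind for every $n\le T$ with $n<\tau$.
\item $y_0=\nu\sqrt{s_0}\,\chi_{-1}-(1-\theta^2)s_0+O(V^{-c/4})$, and for $n<\tau\wedge T$,
\begin{equation}\label{eq:rec}
\begin{aligned}
y_{n+1}&=y_n+\nu\gamma_n(\chi_n+D_n)-(1-\theta^2)\gamma_n^2+O(V^{-c/4}),\\
D_n&:=\nu\delta\,e^{y_n}\,\frac{\sum_{k\le n}\eta_{k,n}\,e^{y_k-\theta^2(s_n-s_k)/2}}{(\sum_{k\le n}\eta_{k,n}^2)^{1/2}} .
\end{aligned}
\end{equation}
\item Suppose that $\delta$ and all $\gamma_n$ are at least $V^{-o(1)}$. If $\tau<T$, then $w_\tau$ or $w_{\tau+1}$ is locked, and the final accuracy is $1$.
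\end{enumerate}
\end{theorem}

\noindent\textbf{Signal and noise.} On the plateau, a value step is a noise matrix of unit norm plus a Hebbian signal of norm about $\sqrt\delta\,e^{y}d^{-3/4}$. A query step is an almost isotropic random vector plus a drift along $\zeta$, which is proportional to the signal stored in $W$. The component of that random vector along $\zeta$ gives $\chi_n$.

\smallskip\noindent\textbf{Old noise.} The main difficulty is that the query is computed from the noise stored in $W$. It could therefore come to weight the facts in a way that correlates with this noise. A union bound over all queries controls the correlation only at order $d^{-1/2}$, which is much larger than the signal. We instead follow the correlation along the trajectory and show that it stays of order $L^{-1/2}\ll d^{-3/4}$ (Lemma~\ref{lem:old}).

\smallskip\noindent\textbf{Solving the recursion.} In the setting of Theorem~\ref{thm:law}, \eqref{eq:rec} discretizes $dy=(\lambda e^{2y}-\mu)\,dr+d\mathsf B_r$. The solution is
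\[
y_r=\mathsf B_r-\mu r-\tfrac12\log\Big(1-2\lambda\int_0^re^{2(\mathsf B_v-\mu v)}dv\Big),
\]
and it explodes at time $\mathcal T$. When $\mu=1$ and $\lambda=0$, the share $e^{2y}/L$ is a martingale, like the frequency of a neutral allele. The learning signal acts as selection, which accounts for the form of Corollary~\ref{cor:unit}.

\section{Conclusion}

For long contexts and non-orthogonal embeddings, we have shown that learning to recall remains a random event in the high-dimensional limit, and we have computed its law. The results concern the attention-only model, a small output scale, fresh balanced batches and $V^{o(1)}$ rounds. In particular, the failure statements do not cover multiple passes over the data, polynomially many small batches, or score variances of order $\log V$, where attention concentrates on far fewer distractors. These regimes, and the model with an MLP, remain open.

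\appendix

\section{Preliminaries}

\textbf{Additional notation.} We write $\avg_x$ for the average over the vocabulary, $\avg_i$ for the average over a batch, and $\rms$ for the corresponding root mean square. Let $u_x=\tilde u_x-\avg_{x'}\tilde u_{x'}$, and let $u_i,z_i$ be the vectors of the informative token of example $i$. In a balanced batch, $\avg_iu_i=0$. For weights $(\psi_x)$, put $\Hb[\psi]=\avg_x\psi_xu_xz_x^\top$.

Set $\eps=\sqrt{d/L}$. We use the following consequences of Assumption~\ref{ass:range} and $B\ge V$ without comment:
\[
d^{-1/2}\le\sqrt{d/V}\le\eps,\quad d^{-1/4}\le d^{3/4}L^{-1/2}\le V^{-c/2},\quad \eps\sqrt d\ge d/\sqrt V\ge V^{c/2},\quad d\le L\le d^2,\quad BL\ge d^3 .
\]
Let $\Lambda=S^{1/4}(\log V)^{3/4}$, so that $S\ll\Lambda\ll\log V\ll\Lambda^2/S$. Fix any $K=V^{o(1)}$ that exceeds $e^\Lambda$, $T$, $\delta$ and all $\eta_n^{\pm1}$.

We write $X\prec Y$, or $X=\Op(Y)$, if for every $C_0$ there is $C$ such that $|X|\le K^CY$ with probability at least $1-K^{-C_0}$ for large $V$. A first or second moment bound suffices for this, and such bounds can be combined over all rounds. For matrices, $\Op$ refers to the Frobenius norm. For positive quantities, $X\asymp Y$ means $X\prec Y\prec X$. We use standard scalar and matrix concentration inequalities \cite{BLM13,Tro12}. We also use the following elementary bound: if $\Xi$ is a sum of independent centered vectors of norm at most $M$ and has covariance $\Sigma$, then
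\begin{equation}\label{eq:var}
\Var|\Xi|^2\le(M^2+2\|\Sigma\|)\tr\Sigma .
\end{equation}

Call $w$ \emph{regular} if $|w|^2\le2Sd$ and $\max_x|\sigma_x|\le\Lambda$. Let $\mathcal R$ be the convex set of regular vectors, and let $\mathcal P=\{w:\max_x|\sigma_x|\le2\Lambda\}$.

\subsection{Good Events for the Embeddings}

\begin{lemma}\label{lem:emb}
With probability at least $1-1/V$, the following bounds hold with a fixed power of $K$, uniformly in all their parameters.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item $|z_x|^2-1$, $|u_x|^2-1$, $|\tilde u_x|^2-1$, $|\zeta|^2-1$, $\ip{z_x}\zeta$, and $\ip{z_x}{z_{x'}}$ for $x\ne x'$, are all $\Op(d^{-1/2})$.
\item $\|d\avg_xu_xu_x^\top-I\|+\|d\avg_xz_xz_x^\top-I\|\prec\eps$.
\item The Gram matrix of the family $(z_xz_x^\top-I/d)_x$ has operator norm $\Op(1)$. That of $(u_xz_x^\top)_x$ is within $\Op(V^{-c/2})$ of the identity in operator norm.
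\item Let $\hat z=(1,\sqrt d\,z)$. For $w\in2\mathcal R$ and $z\sim\mathcal N(0,I/d)$, we have $\|\avg_xe^{\sigma_x}\hat z_x\hat z_x^\top-\E e^{\ip wz}\hat z\hat z^\top\|\prec\eps$.
\item Let $w\in\mathcal R$, $r\in[V^{-2},V^4]$ and $a_x=re^{\theta\sigma_x}/(1+re^{\theta\sigma_x})$. If $\psi_x$ is $a_x$, $1-a_x$ or $a_x(1-a_x)$, then $|\avg_x\psi_xu_x|\prec V^{-1/2}\max_x\psi_x$.
\item $V\tilde u_{x'}^\top\Hb[1]z_x=\mathbf 1_{x=x'}+\Op(V^{-c/2})$.
\item For unit vectors $v$, the empirical law of $(\sqrt d\ip{\tilde u_x}v)_x$ is within $\Op(\eps)$ of $\mathcal N(0,1)$ in Kolmogorov distance.
\end{enumerate}
\end{lemma}

\begin{proof}
(E1) and (E2) are standard Gaussian estimates, and (E7) is the Vapnik--Chervonenkis bound for halfspaces. Since $|\avg_x\tilde u_x|\prec V^{-1/2}$, replacing $u_x$ by $\tilde u_x$ in (E3) and (E6) costs $\Op(d^{-1/2})$.

For the first part of (E3), the operator $\sum_x(z_xz_x^\top-I/d)^{\otimes2}$ is a sum of independent positive terms, bounded after truncation, and its mean has norm $2V/d^2$. The matrix Chernoff bound applies. For the second part, condition on the $z_x$ and let $M$ be their Gram matrix, of norm $\Op(V/d)$. The Gram matrix of $(\tilde u_xz_x^\top)_x$ is $\sum_{k\le d}\Delta_kM\Delta_k$, where $\Delta_k$ is diagonal with entries $(\tilde u_{x,k})_x$. These terms are independent and positive semidefinite, have norm $\Op(V/d^2)$ after truncation, and have total mean $\operatorname{diag}(|z_x|^2)$. Matrix Bernstein gives a deviation $\Op(\sqrt V/d)$.

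For (E4), clip the exponent to $[-2\Lambda,2\Lambda]$. This leaves the empirical average unchanged on $2\mathcal R$. It changes the expectation by $V^{-\omega(1)}$, because $\ip wz$ has variance at most $8S$. The clipped quadratic form in a unit vector is sub-exponential with norm $O(K^2)$. Apply Bernstein's inequality on a net of $e^{O(d\log V)}$ pairs, each consisting of a unit vector and a point of the ball $|w|^2\le8Sd$.

For (E5), condition on the $z_x$. For fixed $(w,r)$ the vector is centered Gaussian with covariance at most $(\max_x\psi_x)^2I/(Vd)$. Its norm exceeds $V^{-1/2}\log V\max_x\psi_x$ with probability $e^{-\Omega(d\log^2V)}$, so a net in $(w,\log r)$ suffices.

For (E6), the terms indexed by $x$ and $x'$ contribute $\mathbf 1_{x=x'}+\Op(d^{-1/2})$. Given $\tilde u_{x'}$ and $z_x$, the others are independent, centered and sub-exponential with norm $O(1/d)$, so they sum to $\Op(\sqrt V/d)$.
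\end{proof}

From now on we fix such embeddings. By (E2), for any vectors $v_i$ and scalars $c_i$ indexed by a balanced batch,
\begin{equation}\label{eq:rms}
\|\avg_iu_iv_i^\top\|_F\prec d^{-1/2}\rms|v_i|,\qquad|\avg_ic_iz_i|\prec d^{-1/2}\rms c_i .
\end{equation}
For regular $w$, define
\begin{gather*}
s=|w|^2/d,\quad p_x=\frac{e^{\sigma_x}}{\avg_{x'}e^{\sigma_{x'}}},\quad m=\avg_xp_xz_x,\quad\bar z_x=z_x-m,\quad\Omega=\avg_xp_x\bar z_x\bar z_x^\top,\\
R=e^{\nu t},\qquad\rho=R/L,\qquad\rho_x=\frac{\rho\,e^{\theta\sigma_x}}{\avg_{x'}e^{\sigma_{x'}}} .
\end{gather*}
Then $p_x\asymp1$ and $\rho_x\asymp\rho$. Tilting $\mathcal N(0,I/d)$ by $e^{\ip wz}$ shifts its mean to $w/d$. Hence (E4), applied at $w$ and $2w$, gives
\begin{equation}\label{eq:tilt}
m=w/d+\Op(\eps/\sqrt d),\qquad\|\Omega\|\prec1/d,\qquad\big\|de^{-s}\avg_xp_x^2\bar z_x\bar z_x^\top-I-ww^\top/d\big\|\prec\eps .
\end{equation}

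\subsection{Blind and Locked Heads}

\begin{lemma}\label{lem:acc}
(a) If $w$ is regular and $R\le V^{c/10}$, then $w$ is blind. (b) If $w$ is locked and $\|W\|_F\le K^2$, the final value step gives accuracy $1$.
\end{lemma}

\begin{proof}
(a) By scaling, let $\|W\|_F=1$. The logits are proportional to $\ip{\tilde u_{x'}}{v+\rho_xWz_x}$, where $v=L^{-1}\sum_jp_{x_j}Wz_{x_j}$ is independent of $x$. Put $\iota=V^{-c/20}$. Let $\mathfrak g$ be an independent standard Gaussian vector, and let $a=W^\top\mathfrak g$.

Given $a$, the variable $p_{x_1}\ip a{z_{x_1}}$ has variance at least $|a|^2/(2d)$ by (E4), and third absolute moment $\Op(|a|^3/d)$. By the Berry--Esseen theorem, $|\ip{\mathfrak g}v|\ge\iota|a|/\sqrt{dL}$ except with probability $\Op(\iota+\eps)$. Except with probability $O(\iota)$, we also have $|a|\ge\iota$, $|\ip{\mathfrak g}v|\le|v|/\iota$ and $|Wz_x|\le1/(\iota\sqrt d)$. On these events,
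\[
\sqrt d\,\rho_x|Wz_x|/|v|\prec R\eps\iota^{-4}\le\iota .
\]
A correct prediction then requires $\sqrt d\ip{\tilde u_x}{v/|v|}$ to be within $\Op(\iota)$ of its maximum over the vocabulary. By (E7) and the independence of $x$ and $v$, this has probability $\Op(\iota)$.

(b) On every input the distractors receive total attention at most $LV^{-3}\le V^{-2}$. So $h=z_x+O(V^{-2})$, and $G$ is a positive multiple of $\Hb[1]+O(V^{-2})$. By (E3) and (E6), the final logits are proportional to $\sqrt V(\mathbf 1_{x=x'}+o(1))+O(K^2)$.
\end{proof}

\section{Analysis of One Round}

In this section $w$ is regular, $t\ge-\Lambda$, $R\le V^4$ and $\|W\|_F\le K^2$. The randomness is that of one fresh batch. We multiply both gradients by $V^{10}$, which does not affect \eqref{eq:alg}.

\subsection{Decomposition of the Gradients}

For an example with distractors $x_1,\dots,x_L$, put
\[
P=\frac1L\sum_jp_{x_j},\qquad X=\frac1L\sum_jp_{x_j}\bar z_{x_j},\qquad Y=\frac1L\sum_jp_{x_j}(\bar z_{x_j}\bar z_{x_j}^\top-\Omega).
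\]
The summands of $X$ and $Y$ are centered. Define
\[
\kappa=\frac{e^{s/2}}{\sqrt{BL}},\qquad Z=\kappa^{-1}\avg_iu_iX_i^\top,\qquad\Xi(W)=d^{3/2}\kappa^{-1}\avg_iY_iW^\top u_i .
\]
Let $a_x=\rho_x/(1+\rho_x)$ and $b_x=a_x(1-a_x)$. Their scales are $\bar a=\rho/(1+\rho)\asymp a_x$ and $\bar b=\bar a(1-\bar a)\asymp b_x$. Finally, let $f(M)=\avg_xb_x(u_x^\top Mz_x)z_x$. By (E3) and \eqref{eq:rms},
\begin{equation}\label{eq:f}
|f(M)|\prec\bar b\,(Vd)^{-1/2}\|M\|_F .
\end{equation}

\begin{lemma}\label{lem:grad}
We have
\begin{align}
G&=\kappa\big(Z+\Op(L^{-1/2})\big)+\Hb[a]+\Op\big(\bar a(Vd)^{-1/2}\big),\label{eq:G}\\
g&=\mathbf 1_{\rho\le1}\,\kappa d^{-3/2}\big(\Xi(W)+\Op(\eps)\big)+\ip W{\Hb[b]}(\nu\zeta-m)+\theta f(W)+\Op(\mathcal E),\label{eq:g}
\end{align}
where $\mathcal E=\bar bV^{-1/2}(L^{-1/2}+d^{-1/2}\|W\|)$.
\end{lemma}

\begin{proof}
Attention restricted to the distractors has mean $h^\circ=m+X/P$ and covariance $\Omega^\circ=\Omega+Y/P-XX^\top/P^2$. The informative token has weight $\alpha=\rho_x/(\rho_x+P)$. The derivative of $h$ in $w$ is the covariance between keys and values under the attention weights. Replacing the predictions by the uniform distribution costs $\Op(V^{-10})$, which is smaller than the stated errors. After this replacement,
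\begin{align*}
G&=\avg_iu_ih_i^{\circ\top}+\avg_i\alpha_iu_i(z_i-h_i^\circ)^\top,\\
g&=\avg_i(1-\alpha_i)\Omega_i^\circ W^\top u_i+\avg_ic_i(\nu\zeta+\theta z_i-h_i^\circ),\qquad c_i:=\alpha_i(1-\alpha_i)\,u_i^\top W(z_i-h_i^\circ).
\end{align*}
We have $P\asymp1$ deterministically and $\rms|W^\top u_i|\prec d^{-1/2}$. Rosenthal's inequality gives, in every fixed moment and for every fixed $v$,
\begin{equation}\label{eq:mom}
|P-1|+|X|\prec L^{-1/2},\qquad|\ip Xv|+|Yv|\prec|v|/\sqrt{dL},\qquad|h^\circ|\prec d^{-1/2}.
\end{equation}

\emph{Noise terms.} The pairs $(h_i^\circ,\Omega_i^\circ)$ are i.i.d.\ and $\avg_iu_i=0$, so we may subtract their expectations in $\avg_iu_ih_i^{\circ\top}$ and $\avg_i\Omega_i^\circ W^\top u_i$. By \eqref{eq:mom}, the remainders $h^\circ-m-X$ and $(\Omega^\circ-\Omega-Y)v$ have $L^2$ norms $\Op(1/L)$ and $\Op(|v|/(L\sqrt d))$. Averaging their centered versions gains a factor $B^{-1/2}$. Hence
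\[
\avg_iu_ih_i^{\circ\top}=\kappa\big(Z+\Op(L^{-1/2})\big),\qquad\avg_i\Omega_i^\circ W^\top u_i=\kappa d^{-3/2}\big(\Xi(W)+\Op(\eps)\big).
\]

\emph{Signal terms.} Let $\psi_i$ be $\alpha_i$, $1-\alpha_i$ or $\alpha_i(1-\alpha_i)$. Let $\psi_x$ be its value at $P_i=1$, and $\bar\psi$ its scale, so that $|\psi_i-\psi_x|\prec\bar\psi|P_i-1|$. Write
\[
\psi_i(z_x-h_i^\circ)=\psi_x(z_x-m)+(\psi_i-\psi_x)z_x-\psi_xX_i-v_i,\qquad v_i=(\psi_i-\psi_x)h_i^\circ+\psi_xX_i(P_i^{-1}-1).
\]
Multiply by $u_i$ and average. The second term contributes $\Op(\bar\psi/\sqrt{VL})$ by (E3), after grouping the examples by $x$. The third contributes $\Op(\bar\psi/\sqrt{BL})$ by independence. The fourth contributes $\Op(\bar\psi/(d\sqrt L))$ by \eqref{eq:rms}. Therefore
\[
\avg_i\psi_iu_i(z_i-h_i^\circ)^\top=\Hb[\psi]-(\avg_x\psi_xu_x)m^\top+\Op(\bar\psi/\sqrt{VL}).
\]
With (E5), this proves \eqref{eq:G} and shows that $\avg_ic_i=\ip W{\Hb[b]}+\Op(\mathcal E)$.

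Next, $\rms(u_x^\top Wz_x)\prec V^{-1/2}$ by (E3). Also $\rms(u_i^\top Wh_i^\circ)\prec\|W\|/d$, by (E2) and because the $h_i^\circ$ are identically distributed. Thus $c_i=b_xu_x^\top Wz_x+c_i'$, with
\[
\rms c_i'\prec\bar b\big((VL)^{-1/2}+\|W\|/d\big),\qquad\rms c_i\prec\bar bV^{-1/2}.
\]
By \eqref{eq:rms}, $\avg_ic_iz_i=f(W)+\Op(\mathcal E)$. By Cauchy--Schwarz, $\avg_ic_i(h_i^\circ-m)=\Op(\mathcal E)$.

It remains to bound $\avg_i\psi_i\Omega_i^\circ W^\top u_i$, with $\psi_i=\alpha_i$ if $\rho\le1$ and $\psi_i=1-\alpha_i$ otherwise. In both cases $\bar\psi\le2\bar b$. By \eqref{eq:mom}, this average is $\Omega W^\top\avg_x\psi_xu_x+\Op(\bar b/(d\sqrt L))$, which is $\Op(\mathcal E)$ by (E5).
\end{proof}

\subsection{The Two Noise Terms}

\begin{lemma}[Value noise]\label{lem:Z}
We have $\|Z\|_F=1+\Op(\eps)$ and $\|Z\|\prec d^{-1/2}$, and $\ip ZM\prec\|M\|_F/d$ for each fixed $M$. Let
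\[
\xi_x=\frac d{\sqrt V}\,u_x^\top Zz_x,\qquad F(w')=\sum_x\xi_xe^{\theta\ip{w'}{z_x}} .
\]
Then $F(w)\prec1$ and
\begin{equation}\label{eq:unif}
|\xi|+\sup_{w'\in\mathcal P}\Big|\sum_x\xi_xe^{\theta\ip{w'}{z_x}}z_x\Big|+\sup_{w'\in\mathcal P}\Big|\sum_x\xi_xe^{\theta\ip{w'}{z_x}}(|z_x|^2-1)\Big|\prec1 .
\end{equation}
\end{lemma}

\begin{proof}
$Z$ is a sum of $BL$ independent centered matrices of norm $\Op((BL)^{-1/2})$. Its covariance is $(\avg_xu_xu_x^\top)\otimes(e^{-s}\avg_xp_x^2\bar z_x\bar z_x^\top)$. By (E2) and \eqref{eq:tilt}, this has trace $1+\Op(\eps)$ and norm $\Op(d^{-2})$. The first three claims follow from \eqref{eq:var}, matrix Bernstein and Chebyshev's inequality.

For fixed $\psi\in\R^V$, (E3) shows that $\ip\psi\xi$ has variance $\Op(|\psi|^2/V)$ and summands $\Op(|\psi|/\sqrt{Vd})$. The variance bound gives $F(w)\prec1$ and $|\xi|\prec1$. Bernstein's inequality gives $|\ip\psi\xi|\le K^C|\psi|\sqrt{d/V}$ except with probability $e^{-d\log^2V}$. Apply this to $\psi_x=e^{\theta\ip{w'}{z_x}}\ip v{z_x}$ with $|v|=1$, and to $\psi_x=e^{\theta\ip{w'}{z_x}}(|z_x|^2-1)$. Both have $|\psi|\prec\sqrt{V/d}$. By (E2), $\mathcal P$ has radius $O(\Lambda\sqrt d)$, so a net of $e^{O(d\log V)}$ pairs $(w',v)$ proves \eqref{eq:unif}.
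\end{proof}

\begin{lemma}[Query noise]\label{lem:Xi}
The vector $\Xi=\Xi(W)$ is a sum of $BL$ independent centered vectors of norm $\Op(d^{3/2}\|W\|/\sqrt{BL})$. Its covariance $\Sigma$ satisfies $\|\Sigma\|\prec d\|W\|^2$. If $\|W\|_F=1$ and $\|W\|\prec d^{-1/2}$, then
\[
\|\Sigma-I\|_F\prec\eps\sqrt d,\qquad|\Xi|^2=d(1+\Op(\eps)),\qquad v^\top\Sigma v=1+\Op(\eps)\ \text{ for all }v\in\{\zeta,z_1,\dots,z_V\}.
\]
\end{lemma}

\begin{proof}
The bound on the summands is immediate. Let $Q=dW^\top(\avg_xu_xu_x^\top)W$ and $k_x=d\,\bar z_x^\top Q\bar z_x\prec d\|W\|^2$. Then
\[
\Sigma=d^2e^{-s}\avg_xp_x^2(\bar z_x\bar z_x^\top-\Omega)Q(\bar z_x\bar z_x^\top-\Omega)=de^{-s}\avg_xp_x^2k_x\bar z_x\bar z_x^\top+\Sigma',
\]
where $\|\Sigma'\|\prec\|W\|^2$ by \eqref{eq:tilt}. This bounds $\|\Sigma\|$.

Under the additional hypotheses, $\tr Q=1+\Op(\eps)$ and $\|Q\|_F\prec d^{-1/2}$. Since $k_x-1=d\ip Q{z_xz_x^\top-I/d}+\Op(\eps)$, (E3) gives $\rms(k_x-1)\prec\eps$. Let $\Sigma''=de^{-s}\avg_xp_x^2(k_x-1)\bar z_x\bar z_x^\top$. By (E1), the matrix $(\ip{\bar z_x}{\bar z_{x'}}^2)$ has row sums $\Op(V/d)$, so $\|\Sigma''\|_F\prec\eps\sqrt d$. For the listed vectors $v$, we have $\ip v{\bar z_x}^2\prec1/d$ for all but at most one $x$, so $v^\top\Sigma''v\prec\eps+d/V$.

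By \eqref{eq:tilt}, $\|\Sigma-\Sigma''-I-ww^\top/d\|\prec\eps$. Since $s$, $t$ and the $\sigma_x$ are $\Op(1)$, both claims about $\Sigma$ follow. The claim about $|\Xi|^2$ follows from \eqref{eq:var}.
\end{proof}

\subsection{Correlation of the Query with Old Noise}

\begin{lemma}\label{lem:old}
Let $\xi$ be a fixed vector satisfying \eqref{eq:unif}, and define $F$ from $\xi$ as above. Let $\|W\|_F=1$, $\|W\|\prec d^{-1/2}$, $\Xi=\Xi(W)$ and $\gamma^2\le S$. Then
\[
F(w+\gamma\Xi)=e^{\theta^2\gamma^2/2}\big(1+\Op(\eps)\big)F(w)+\Op(\eps\sqrt d).
\]
\end{lemma}

\begin{proof}
\emph{Mean.} The summands of $\Xi$ are $\Op(d/\sqrt{VL})$. Expanding the moment generating function of each of them gives
\[
\log\E e^{\theta\gamma\ip{z_x}\Xi}=\tfrac12\theta^2\gamma^2z_x^\top\Sigma z_x+\Op(d/\sqrt{VL}).
\]
Write
\[
z_x^\top\Sigma z_x=1+\tr(\Sigma-I)/d+(|z_x|^2-1)+e_x,\qquad e_x=\ip{\Sigma-I}{z_xz_x^\top-I/d}.
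\]
By Lemma~\ref{lem:Xi}, the trace term and each $e_x$ are $\Op(\eps)$. By (E3), $|e|\prec\eps\sqrt d$. The trace term does not depend on $x$, so
\[
\E F(w+\gamma\Xi)=e^{\theta^2\gamma^2/2}\big(1+\Op(\eps)\big)\sum_x\xi_xe^{\theta\sigma_x}\Big[1+\frac{\theta^2\gamma^2}2(|z_x|^2-1)+\Op\Big(|e_x|+\frac1d+\frac d{\sqrt{VL}}\Big)\Big].
\]
The middle term contributes $\Op(1)$ by \eqref{eq:unif}. By Cauchy--Schwarz, the last contributes $\Op(|e|+\sqrt V/d+d/\sqrt L)=\Op(\eps\sqrt d)$.

\emph{Variance.} Split the summands of $\Xi$ into $J=BL/V\ge L$ blocks, each containing one summand for every value of the informative token. The block sums are i.i.d.\ with covariance $\Sigma/J$. Let $\Xi'$ be one of them, and let $w'=w+\gamma(\Xi-\Xi')$, which is independent of $\Xi'$. The Efron--Stein inequality gives
\[
\Var F(w+\gamma\Xi)\le J\,\E\big(F(w'+\gamma\Xi')-F(w')\big)^2 .
\]
By Bernstein's inequality, $w'\in\mathcal P$ and $\max_x|\ip{z_x}{\Xi'}|\le1$ except with probability $V^{-\omega(1)}$. The exceptional event is negligible by Cauchy--Schwarz, since all fixed exponential moments of the scores are $\Op(1)$. Outside it,
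\[
F(w'+\gamma\Xi')-F(w')=\gamma\ip{\nabla F(w')}{\Xi'}+\Op\Big(\sum_x|\xi_x|\ip{z_x}{\Xi'}^2\Big).
\]
The first term has second moment $\Op(1/J)$, by \eqref{eq:unif} and independence. The variable $\ip{z_x}{\Xi'}$ has variance $O(1/J)$ and summands $\Op(d/\sqrt{VJ})$, so its fourth moment is $\Op(d^2/(VJ^2))$. As $\sum_x|\xi_x|\prec\sqrt V$, the second term has $L^2$ norm $\Op(d/J)$. The variance is therefore $\Op(1+d^2/J)=\Op(\eps^2d)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:red}}

\subsection{The Plateau}

Let $Z_k,F_k,\kappa_k$ be the objects above for the value batch of round $k$, and let $U_k=\Hb[(\rho_x)]/\kappa_k$, evaluated at $w_k$. Put $\bar R=V^{c/10}$. We show by induction on $n\le\tau\wedge T$ that $w_n$ is regular, that $t_n\ge-\Lambda$, and that
\begin{equation}\label{eq:ind}
\ip{w_n}{w_k}/d=s_k+\Op(\eps)\quad(k\le n),\qquad F_k(w_n)\prec\eps\sqrt d\quad(k<n).
\end{equation}
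For $n=0$ these are Gaussian tail bounds. Assume them up to some $n<\tau\wedge T$. Lemma~\ref{lem:Z} also gives $F_n(w_n)\prec1$.

\smallskip\noindent\textbf{The value matrix.} In rounds $k\le n$ we have $\rho\le L^{-1/2}$, so both $a_x$ and $b_x$ equal $\rho_x(1+\Op(L^{-1/2}))$. By (E3),
\[
\|U_k\|_F\prec\bar R\sqrt{B/(VL)}\prec\bar Rd^{-3/4}\le d^{-1/2}.
\]
Hence \eqref{eq:G} and Lemma~\ref{lem:Z} give, with scalar factors $1+\Op(\eps)$,
\begin{equation}\label{eq:W}
W_{n+1}=\sum_{k\le n}\eta_{k,n}\big(1+\Op(\eps)\big)(Z_k+U_k)+\Op(L^{-1/2}).
\end{equation}
For $j<k$ we have $\ip{Z_j}{Z_k}\prec1/d$. It follows that $\|W_{n+1}\|_F^2=(1+\Op(\eps))\sum_k\eta_{k,n}^2\asymp1$ and $\|W_{n+1}\|\prec d^{-1/2}$.

\smallskip\noindent\textbf{The query gradient.} Now let $b$ and $f$ be evaluated at $w_n$. Since $b_x$ is proportional to $e^{\theta\sigma_x}$ up to a relative error $\Op(L^{-1/2})$, the bound $F_k(w_n)\prec\eps\sqrt d$ and \eqref{eq:unif} give
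\begin{equation}\label{eq:oldnoise}
|\ip{Z_k}{\Hb[b]}|+|f(Z_k)|\prec\bar b\,(VL)^{-1/2}\qquad(k\le n).
\end{equation}
Divide \eqref{eq:g} by $\kappa_nd^{-3/2}$, and note that $\bar bV^{-1/2}d^{3/2}/\kappa_n\prec\bar Rd^{3/4}$. After this division:
\begin{itemize}[leftmargin=*]
\item the terms in \eqref{eq:oldnoise}, the error $\mathcal E$, and the contribution of the remainder in \eqref{eq:W} are $\Op(\bar Rd^{3/4}L^{-1/2})=\Op(\bar RV^{-c/2})$;
\item the terms $f(U_k)$ are $\Op(\bar R^2d^{-1/2})$ by \eqref{eq:f}, and so is the term containing $m$.
\end{itemize}
For the main term, \eqref{eq:ind} gives $|w_n+w_k|^2/d=s_n+3s_k+\Op(\eps)$. By (E3), and (E4) applied at $\theta(w_n+w_k)$,
\begin{align*}
d^{3/2}\ip{U_k}{U_n}&=\frac{Bd^{3/2}}{VL}\exp\Big(\nu t_n+\nu t_k-s_n-s_k+\frac{\theta^2}2(s_n+3s_k)\Big)+\Op(\bar R^2V^{-c/2})\\
&=\delta\,e^{y_n+y_k-\theta^2(s_n-s_k)/2}+\Op(\bar R^2V^{-c/2}).
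\end{align*}
Let $\Xi_n=\Xi(W_{n+1}/\|W_{n+1}\|_F)$. We have shown that $g$ is a positive multiple of $\Xi_n+D_n\zeta+e_n$, where $|e_n|\prec V^{-3c/10}$ and $0\le D_n\prec V^{c/5}$. By Lemma~\ref{lem:Xi}, this vector has norm $\sqrt d(1+\Op(\eps))$. Thus
\begin{equation}\label{eq:w}
w_{n+1}=w_n+\gamma_n\big(1+\Op(\eps)\big)(\Xi_n+D_n\zeta+e_n).
\end{equation}

\smallskip\noindent\textbf{Closing the induction.} By \eqref{eq:w}, (E1) and Bernstein's inequality, uniformly in $x$,
\[
\ip{w_{n+1}}{z_x}=\ip{w_0}{z_x}+\sum_{k\le n}\gamma_k\ip{\Xi_k}{z_x}+o(1).
\]
Stop this sum as soon as a hypothesis of Lemma~\ref{lem:Xi} fails. It is then a martingale over individual distractors, with predictable variance at most $2S$ and increments $\Op(d^{-1/2})$. By Freedman's inequality, its absolute value ever exceeds $\Lambda/4$ with probability $e^{-\Omega(\Lambda^2/S)}=V^{-\omega(1)}$. The initial score satisfies the same bound, so all token scores stay in $[-\Lambda,\Lambda]$. The same argument and $D_k\ge0$ give $t_{n+1}\ge-\Lambda$.

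By \eqref{eq:w}, $|w_{n+1}-w_n-\gamma_n\Xi_n|\prec\eps\sqrt d$. We also have $\ip{\Xi_n}{w_k}\prec\sqrt d$ for $k\le n$, and $|w_{n+1}-w_n|^2=\gamma_n^2d$. These facts give the first part of \eqref{eq:ind} at time $n+1$, and hence regularity.

For $k\le n$, the function $F_k$ is determined before the query batch of round $n$ is drawn. By \eqref{eq:unif}, it is $\Op(1)$-Lipschitz on the convex set $\mathcal P$, which contains $w_{n+1}$ and $w_n+\gamma_n\Xi_n$. Lemma~\ref{lem:old} therefore gives
\[
F_k(w_{n+1})=e^{\theta^2\gamma_n^2/2}\big(1+\Op(\eps)\big)F_k(w_n)+\Op(\eps\sqrt d).
\]
The product of the multipliers over all rounds is at most $2e^{S/2}\le K$. Since $F_k(w_k)\prec1$ and $T\le K$, this gives the second part of \eqref{eq:ind}.

The powers of $K$ do not grow with $n$. Indeed, \eqref{eq:W} uses only regularity and the bounds on $t_k$. The estimates \eqref{eq:ind} affect later rounds only through $e_n$, and the one-round errors in \eqref{eq:ind} use only $|e_n|\le1$. Part (i) now follows from Lemma~\ref{lem:acc}(a).

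\smallskip\noindent\textbf{Gaussian coupling.} Given everything before the query batch of round $n$, the variable $\ip{\Xi_n}\zeta$ is a sum of independent centered terms of size $\Op(d^{-1/2})$, with variance $1+\Op(\eps)$. The $L^1$ Berry--Esseen bound places it within Wasserstein distance $\Op(\eps)$ of $\mathcal N(0,1)$. A conditional quantile coupling gives a standard Gaussian $\chi_n$, independent of the past, with $\ip{\Xi_n}\zeta=\chi_n+\Op(\eps)$. If the hypotheses of the round fail, take $\chi_n$ to be a fresh Gaussian. Define $\chi_{-1}$ by $t_0=\sqrt{s_0}|\zeta|\chi_{-1}$, and take it fresh if $s_0=0$. The inner product of \eqref{eq:w} with $\nu\zeta$ proves (ii).

\subsection{The Last Round}

Under the hypotheses of (iii), enlarge $K$ so that $\delta,\gamma_\tau\ge1/K$. We know that $w_\tau$ is regular, and we evaluate $R,\rho,a,b,\kappa,f$ at $w_\tau$. If $R>V^4$, then $w_\tau$ is locked. Otherwise $\bar R<R\le V^4$, and the lemmas of the previous section apply. Put $\varrho=\min(1,Rd^{-3/4})$, so that $L^{-1/2}\le V^{-c/2}\varrho$.

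By (E3), $\|\Hb[a]\|_F/\kappa\asymp\min(R,L)d^{-3/4}$. Since $\ip{Z_\tau}{\Hb[a]}\prec\|\Hb[a]\|_F/d$, we get $\|G\|_F\asymp\kappa+\|\Hb[a]\|_F$. Combining \eqref{eq:G} with \eqref{eq:W} gives
\[
W:=W_{\tau+1}=\sum_{k\le\tau}c_kZ_k+\Hb[\psi]+\Op(V^{-c/2}\varrho),\qquad c_k\prec1,\quad0<\psi_x\asymp\varrho\sqrt V .
\]
Here the earlier $U_k$ have been absorbed into $\Hb[\psi]$, which is possible because their weights are positive and $\Op(\varrho\sqrt V)$. In particular, $\|W\|\prec d^{-1/2}+\varrho$.

Let $A=\ip{\Hb[\psi]}{\Hb[b]}$. By (E3), $A$ is positive and $A\asymp\varrho\bar bV^{-1/2}$. We claim that
\[
|\ip{Z_k}{\Hb[b]}|+|f(Z_k)|\prec V^{-c/2}A\qquad(k\le\tau).
\]
If $R\le d^{3/4}$, then $\rho\le L^{-1/2}$, so \eqref{eq:oldnoise} holds at $n=\tau$ and gives the claim. If $R>d^{3/4}$, then $\varrho=1$. In that case $|\xi|\prec1$ gives $\ip{Z_k}{\Hb[b]}\prec\bar b/d$, and \eqref{eq:f} bounds $f(Z_k)$.

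Using \eqref{eq:f} for the other parts of $f(W)$, we obtain from \eqref{eq:g}
\[
\frac g{\nu A}=\zeta+e,\qquad e=\mathbf 1_{\rho\le1}\frac{\kappa d^{-3/2}}{\nu A}\big(\Xi(W)+\Op(\eps)\big)+\Op(V^{-c/2}).
\]
When $\rho\le1$, we have $\kappa d^{-3/2}/A\asymp1/(Rd^{3/4}\varrho)$. By Lemma~\ref{lem:Xi} and Bernstein's inequality, the inner products of $\Xi(W)$ with $\zeta,z_1,\dots,z_V$ are all $\Op(1+\sqrt d\varrho)$, and so is $|\Xi(W)|/\sqrt d$. Since $1+\sqrt d\varrho\le2d^{3/4}\varrho$, it follows that
\[
|\ip e\zeta|+\max_x|\ip e{z_x}|+|e|/\sqrt d\prec V^{-c/10}.
\]
Therefore $w_{\tau+1}-w_\tau=\omega(\zeta+e)$, with $\omega=\gamma_\tau\sqrt d/|\zeta+e|\ge V^{c/20}$. The trigger score increases by $(1+o(1))\omega$, while every token score changes by $o(\omega)$. So $w_{\tau+1}$ is locked, and Lemma~\ref{lem:acc}(b) gives (iii). Since $K$ may be any sufficiently large $V^{o(1)}$, the bound on the failure probability follows. \qed

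\section{Proof of Theorem~\ref{thm:law}}

Let $\Delta=\nu^2\gamma^2$. Embed the $\chi_n$ in a Brownian motion, so that $\sqrt\Delta\sum_{k<n}\chi_k=\mathsf B_{n\Delta}$, and let $\mathsf Y_r=\mathsf B_r-\mu r$. By \eqref{eq:rec}, uniformly for $n\le\tau\wedge T$,
\[
y_n=\mathsf Y_{n\Delta}+I_n+o(1),\qquad I_n:=\nu\gamma\sum_{k<n}D_k,
\]
and $I_n$ is nondecreasing. We argue for a fixed continuous path $\mathsf Y$, uniformly over the errors allowed in \eqref{eq:rec}. Constants may depend on the path.

\emph{Before explosion.} Fix $r,a<\infty$. As long as $n\Delta\le r$ and $I_n\le a$, the $y_n$ are bounded and have increments $o(1)$, and $n<\tau$. The weights $\eta_{k,n}=\beta^{n-k}$ decay geometrically, and
\[
\frac{\sum_{j\ge0}\beta^j}{(\sum_{j\ge0}\beta^{2j})^{1/2}}=\sqrt{\frac{1+\beta}{1-\beta}} .
\]
Hence $I_{n+1}-I_n=(\lambda+o(1))\Delta e^{2y_n}$ for $n\ge\Delta^{-1/2}$, and the earlier rounds contribute $o(1)$ in total. Summing the increments of $e^{-2I_n}$ gives
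\begin{equation}\label{eq:I}
e^{-2I_n}=1-2\lambda\int_0^{n\Delta}e^{2\mathsf Y_v}dv+o(1).
\end{equation}
If $r<\mathcal T$, choosing $a$ large shows that $\tau\Delta>r$ for large $V$.

\emph{Explosion.} Suppose $\mathcal T<r<\bar r$. By \eqref{eq:I}, $I_n$ exceeds any fixed $a$ by time $n\Delta=\mathcal T+o(1)$. Keeping only the term $k=n$ in $D_n$ gives $I_{n+1}-I_n\ge\Delta e^{2I_n}/C$ for $n<\tau$ and $n\Delta\le r$. So $I_n$ passes from $j$ to $j+1$ in at most $1+Ce^{-2j}/\Delta$ rounds. Time $\tau$ has occurred once $I_n\ge\log V$. Therefore
\[
\tau\Delta\le\mathcal T+o(1)+Ce^{-2a}+\Delta\log V .
\]
Since $\Delta\log V\to0$ and $a$ is arbitrary, $\tau\Delta\to\mathcal T$.

\emph{No late explosion.} Suppose $\mu>0$ and $2\lambda\int_0^\infty e^{2\mathsf Y_v}dv<1$. By \eqref{eq:I}, there is a constant $a$ such that $I_{\lfloor r/\Delta\rfloor}\le a$ for each fixed $r$ and large $V$. Almost surely $\mathsf Y_v\le C-\mu v/2$ for all $v$. So, as long as $I_n\le a+1$, the total increase of $I_n$ after round $\lfloor r/\Delta\rfloor$ is at most
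\[
C\Delta\sum_{n\ge\lfloor r/\Delta\rfloor}e^{\mathsf Y_{n\Delta}}\le C'e^{-\mu r/2}.
\]
This is less than $1$ for large $r$. Thus $y_n$ stays bounded above, $\nu t_n\le y_n+S=o(\log V)$, and $\tau=\infty$.

The variable $\int_0^re^{2\mathsf Y_v}dv$ has a density \cite{Yor92}, so $\mathcal T$ has no finite atoms. For $\mu>0$, Dufresne's identity \cite{Duf90} states that $\int_0^\infty e^{2\mathsf Y_v}dv$ has the law of $1/(2\Gamma_\mu)$, where $\Gamma_\mu$ is a gamma variable of shape $\mu$ and scale $1$. For $\mu=0$ the integral is almost surely infinite. The cases above therefore cover almost every path, and Theorem~\ref{thm:red}(i) and (iii) give (a) and (b). For $\mu>0$ we get $\P(\mathcal T<\infty)=\P(\Gamma_\mu<\lambda)$, which proves (c). \qed

\section{Proof of Theorem~\ref{thm:samples}}

\subsection{Lower Bound}

Let $\ell=\min\{\frac12\log(1/q),\frac c{20}\log V\}$, so that $\delta\le e^{-2\ell}/T$. By Theorem~\ref{thm:red}(i), it suffices to bound $\P(\tau\le T)$. On this event $y_\tau\ge\frac c{10}\log V-S>\ell$. Let $n$ be the first index with $y_n>\ell$. For $k<n$, Cauchy--Schwarz gives
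\[
D_k\le\nu\delta\sqrt T\,e^{2\ell}\le\nu/\sqrt T,\qquad\text{and hence}\qquad\sum_{k<n}\nu\gamma_kD_k\le\nu^2\sqrt{s_n}.
\]
Put $M_k=\nu(\sqrt{s_0}\chi_{-1}+\sum_{j<k}\gamma_j\chi_j)$ and $v_k=\nu^2s_k$. By \eqref{eq:rec},
\begin{equation}\label{eq:hit}
M_n-\mu v_n+\nu\sqrt{v_n}\ge\ell-1 .
\end{equation}
For every $a$, the process $\exp(aM_k-a^2v_k/2)$ is a positive martingale of mean $1$, even when the schedule is adaptive. If $\ell/\sqrt S\to\infty$, its maximal inequality bounds the probability of \eqref{eq:hit} by
\[
\exp\Big(-\frac{(\ell-1-\nu^2\sqrt S)^2}{2\nu^2S}\Big)\to0 .
\]
This is the first claim of (b).

The second claim is trivial if $\mu=0$. Otherwise use $\nu\sqrt v\le v/\sqrt\ell+\nu^2\sqrt\ell/4$ and take $a=2(\mu-\ell^{-1/2})$. The maximal inequality now gives $\exp(-2\mu\ell+O(\sqrt\ell))=q^{\mu-o(1)}$. Since $q\ge V^{-o(1)}$, the failure probability in Theorem~\ref{thm:red} is at most $q^\mu$. \qed

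\subsection{Upper Bounds}

Under the basic schedule, $\delta=(1+o(1))q/T$ and $s_T=s_0+1$. Let $\omega\to\infty$, and consider the events
\[
\mathcal A=\{qe^{2y_0}\ge e^{2\omega}\},\qquad\mathcal A'=\Big\{\max_{n\le T}\Big|\nu T^{-1/2}\sum_{0\le k<n}\chi_k\Big|\le\omega/4\Big\}.
\]
The event $\mathcal A'$ is independent of the initialization and has probability $1-o(1)$. We show that $\tau<T$ on $\mathcal A\cap\mathcal A'$.

Let $I_n=\nu\sum_{k<n}\gamma_kD_k$. For $n<\tau$ we have $y_n\ge y_0+I_n-\omega/4-2$, and therefore
\[
I_{n+1}-I_n\ge\frac{e^\omega}{CT^2}\,e^{I_n}\sum_{k\le n}e^{I_k}.
\]
Once $I_n\ge j$, the next $l$ rounds increase it by at least $e^{\omega+2j}l^2/(2CT^2)$. So it passes from $j$ to $j+1$ in at most $1+C'Te^{-\omega/2-j}$ rounds. Summing over $j\le\log V$ gives $\tau\le O(\log V+Te^{-\omega/2})<T$. Here we used $y_0\ge\omega-\frac12\log q$ and $q\le V^{o(1)}$, which ensure that $\tau$ has occurred once $I_n\ge\log V$. By Theorem~\ref{thm:red}(iii), the final accuracy is $1$.

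For (a), we have $y_0=0$, and $\mathcal A$ holds with $\omega=\frac12\log q$.

For (c), let $\ell=\frac12\log(1/q)$ and $\omega=\sqrt\ell$. Then $s_0=o(\log V)$ and $y_0=|\zeta|\sqrt{\ell/\mu}\,\chi_{-1}-\ell$. The Gaussian tail gives
\[
\P(\mathcal A)=\P(y_0\ge\ell+\sqrt\ell)=\exp\big(-2\mu\ell+O(\sqrt\ell)\big)=q^{\mu+o(1)}.
\]
The failure probability in Theorem~\ref{thm:red} can be taken smaller than $q^{2\mu}$. Together with (b), this proves the claim for one run.

Given the embeddings, the events $\mathcal A$ for different initializations are independent. For a large constant $C$, one of $H=\lceil q^{-\mu}e^{C\sqrt\ell}\rceil$ runs therefore satisfies $\mathcal A$ with probability $1-o(1)$. Since $H=V^{o(1)}$, Theorem~\ref{thm:red} holds for all runs at once. Its proof is unchanged if all $H$ initializations are counted as part of the past before round $0$. So the first run that satisfies $\mathcal A$ also satisfies $\mathcal A'$ with probability $1-o(1)$, and that run reaches accuracy $1$. \qed

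\end{document}
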